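# On the Complexity of Predicting Steady-State Load in Serverless Function Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheduling language APP and its affinity-aware extension aAPP let developers say where each serverless function may run. Existing analyses decide whether a placement is possible. We study the steady-state probability that a worker is busy, assuming Poisson invocations and exponential running times with a common mean.

For APP with a single function size, simulation approximates this probability additively, in time polynomial in the input size and the total invocation rate. With any two fixed distinct sizes, it is PSPACE-hard to tell whether the worker is almost always busy or almost always idle. This holds even when each function has only a primary and a backup worker, and capacities and per-worker rates are bounded by a constant. With a single size, affinity alone and anti-affinity alone each give the same hardness. Comparing the probability with 1/2 is in PSPACE for all of aAPP.

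## 1 Introduction

A Functions-as-a-Service platform assigns each function invocation to one of its machines, called *workers*. The language APP [6] hands this choice to the developer, who lists the preferred workers of each function. De Palma, Giallorenzo, Mauro, Trentin and Zavattaro [5] extended APP to aAPP, where a function can also require the presence (affinity) or absence (anti-affinity) of other functions. They proved that deciding whether a function can reach a worker takes linear time without affinity and is PSPACE-complete in general.

Reachability does not say how often a placement occurs, so it cannot reveal that a script overloads or wastes a worker. The authors of [5] propose such a quantitative analysis as future work. Their results suggest that plain APP should be easy, since for reachability its workers can be examined one at a time. We show that this fails as soon as functions come in two sizes.

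*Contributions.* We give aAPP a Markovian semantics, with Poisson invocations and exponential running times of mean one. The *load* of a worker is its stationary probability of being busy. Comparing it with 1/2 is in PSPACE (Sec. 2). We then classify all four fragments considered in [5].

- In APP with one function size, the platform approaches equilibrium in time logarithmic in the total invocation rate, so simulation approximates the load (Sec. 3).
- In APP with any two sizes, approximating the load within any constant additive error below 1/2 is PSPACE-hard (Sec. 4). This is the main result. It uses only the rule "try this worker, then that one".
- With one size, the same hardness holds if scripts may use only affinity, or only anti-affinity (Sec. 5).

The scripts of Sec. 4 are classical overflow loss systems, whose evaluation is a long-standing problem of teletraffic theory [18]. Our theorem shows that their blocking probabilities are PSPACE-hard to approximate when there are two job sizes. The reason is memory fragmentation, which can amplify, invert and delay variations in traffic.

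## 2 aAPP under Random Invocations

We recall the scheduling logic of [5]. Each worker has an integer *capacity*. Each function has a positive integer *size* and a tag, which determines a list of *blocks* (including any follow-up blocks). A block contains:

- a list of workers and a strategy;
- optional `invalidate` conditions, which bound the occupied memory or the number of running instances;
- optional tags that must be present (affinity) or absent (anti-affinity).

A worker is *valid* for a block if the function fits in its free memory and the conditions of the block hold. An invocation uses the first block that lists a valid worker. Strategy `best_first` takes the first such worker, and `any` takes a uniformly random one. If no block has a valid worker, the invocation fails. A script is *positively polarised* if it has no anti-affinity, and *negatively polarised* if it has no affinity. APP has neither.

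We let each function $f$ be invoked by an independent Poisson process of rational rate $\lambda_f>0$. Running times are independent and exponential with mean 1. The configurations then form a finite Markov chain. Every configuration can reach the empty one, so there is a unique stationary law $\Pi$. Its support consists of the configurations reachable from the empty one.

**Definition 1 (Load).** $\mathrm{Load}(w)$ is the probability under $\Pi$ that worker $w$ hosts at least one instance. The *load problem* asks whether $\mathrm{Load}(w)\ge 1/2$.

**Proposition 1.** *In aAPP the load problem is in PSPACE.*

*Proof.* Configurations have polynomial-length encodings. Transition rates are computable in polynomial time and have a common denominator of polynomial length. Replacing one balance equation by the normalisation gives a nonsingular integer linear system for $\Pi$, of exponential dimension. Determinants, sums and comparisons are computable in space polylogarithmic in the size of the system [2, 3]. Cramer's rule gives the result. ∎

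## 3 Load in APP with One Function Size

**Theorem 1.** *Consider an APP script whose functions all have the same size, and let $\lambda=\sum_f\lambda_f$. Started empty, the platform at time $t$ is within total variation distance $2\lambda e^{-t/2}$ of $\Pi$. Hence a randomised algorithm estimates $\mathrm{Load}(w)$ within $\pm\varepsilon$ in time polynomial in the input size, $\lambda$ and $1/\varepsilon$.*

*Proof.* At each invocation, shuffle the workers of every `any` block and concatenate the blocks. Since sizes are equal, this gives a list of pairs $(w,k)$, and the invocation takes the first pair whose worker $w$ has fewer than $k$ instances.

Run an initially empty copy and a stationary copy with the same invocations and shuffles. Let $x$ and $y$ be their vectors of instance counts, and suppose $x\le y$. If the first copy rejects an invocation, so does the second. If the first takes $(w,k)$, then either the second takes the same pair or $y_w\ge k>x_w$. So arrivals preserve $x\le y$ and do not increase $|y|-|x|$.

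On each worker, pair the instances of the first copy with instances of the second, and let pairs terminate together. Unpaired instances terminate at rate 1, and $\mathbb E|y|\le\lambda$. So the counts differ at time $t/2$ with probability at most $\lambda e^{-t/2}$. Once the counts agree, both copies place every new invocation identically. Some older pair survives to time $t$ with probability at most $\lambda e^{-t/2}$.

The algorithm averages $O(\varepsilon^{-2})$ simulations of length $O(\log(2+\lambda/\varepsilon))$. ∎

## 4 Load in APP with Two Function Sizes

**Theorem 2.** *Fix integers $0<a<b$ and a rational $0<\varepsilon<1/2$. There is a constant $K$ such that distinguishing $\mathrm{Load}(w)\le\varepsilon$ from $\mathrm{Load}(w)\ge1-\varepsilon$ is PSPACE-hard for APP instances in which:*

1. *every function has size $a$ or $b$;*
2. *every policy is one `best_first` block with at most two workers, no `invalidate` clause, and follow-up `fail`;*
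3. *every worker has capacity at most $K$, and the functions listing it have total rate at most $K$;*
4. *all numbers are written in unary.*

*In particular, the load problem for these instances is PSPACE-complete.*

We build logic gates from large groups of workers (Secs. 4.1–4.3), and then variables that move much more slowly than the gates (Sec. 4.4). These provide a clock for a polynomial-space machine.

Simulating the machine is not enough. In the stationary regime, rare fluctuations eventually put it in an arbitrary state. We therefore add a reset that works from every state, and whose incomplete activations cannot corrupt the reported answer (Sec. 4.5). Finally, we make resets far more frequent than faults (Sec. 4.6).

We call instances of size $a$ *small* and those of size $b$ *big*.

### 4.1 Pools of Workers

A *pool* $P$ is a set of $M_P$ workers of equal capacity. A *stream* of size $s$ and total rate $\nu$ from $P$ to another pool $P'$ has one function for each pair $(u,u')\in P\times P'$. This function has size $s$, rate $\nu/(M_PM_{P'})$ and worker list $u,u'$. The stream is an *own* stream of $P$ and an *input* of $P'$. An own stream may also have no destination. It then has one function of rate $\nu/M_P$ for each $u\in P$, listing only $u$.

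The state of a worker is its pair $z=(z_a,z_b)$ of instance counts. Let $\mu_P(t)$ be the empirical law of the states in $P$. Let $\beta_s(\mu)$ be the mass that $\mu$ gives to states with no room for size $s$. Every worker of $P'$ is offered size $s$ at the same rate

$$r_s(t)=\frac1{M_{P'}}\Big(\sum_{\text{own}}\nu+\sum_{\text{inputs from }P}\nu\,\beta_s(\mu_P(t))\Big),\tag{1}$$

where the sums range over streams of size $s$.

Let $G(r)$ be the generator of one worker offered rates $r=(r_a,r_b)$. By detailed balance, its stationary law on the states that fit is

$$\pi^r(z)\propto \frac{r_a^{z_a}}{z_a!}\,\frac{r_b^{z_b}}{z_b!}.\tag{2}$$

The *ideal law* $\pi(t)$ of a pool solves $\pi'=\pi G(r(t))$ with $\pi(0)=\mu(0)$, where $r(t)$ is the actual, random rate (1). Given $\eta>0$, the pool is *accurate* at time $t$ if $\|\mu(t)-\pi(t)\|_1\le\eta$.

**Lemma 1.** *Fix bounds on the capacity and on the offered rates of a pool of $M$ workers.*

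1. *There is $C$ such that, if $r(\cdot)$ is within $\delta$ of a constant $\bar r$ on $[t-T,t]$, then $\|\pi(t)-\pi^{\bar r}\|_1\le C(\delta+e^{-T/C})$.*
2. *For every $\eta$ there are $T_0,C,c>0$ such that, given any history up to time $t$, the pool is inaccurate somewhere in $[t+T_0,t+T_0+1]$ with probability at most $Ce^{-cM}$.*

*Proof.* From any state, a worker is empty one time unit later with probability bounded away from zero. So the equation $d'=dG(r(t))$ contracts zero-sum vectors exponentially, uniformly in $r(\cdot)$. For item 1, apply variation of constants to $d=\pi-\pi^{\bar r}$, which satisfies $d'=dG(r)+\pi^{\bar r}(G(r)-G(\bar r))$.

For item 2, by (1) the process $\Delta(t')=\mu(t')-\mu(t)-\int_t^{t'}\mu G(r)$ is a martingale. Its coordinates jump by at most $1/M$, at total rate $O(M)$. Hence $\exp(\vartheta M\Delta_z(t')-C\vartheta^2M(t'-t))$ is a supermartingale for $|\vartheta|\le1$. For fixed $T_0$ and $\zeta>0$, it follows that $\|\Delta\|_1\le\zeta$ on $[t,t+T_0+1]$ except with probability $Ce^{-cM}$.

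Now $d=\mu-\pi-\Delta$ satisfies $d'=dG+\Delta G$. So $\|\mu-\pi\|_1=O(e^{-T_0/C}+\zeta)$ on the last unit interval. Choose $T_0$ large and $\zeta$ small. ∎

A *design* gives each pool a rational weight and each stream a rational rate. At *scale* $\sigma$, both are multiplied by $\sigma$ to obtain numbers of workers and total rates. A stream between components of different scales belongs to the receiving component. The *flow* of a stream from $P$ is its rate in the design times $\beta_s(\mu_P(t))$.

We use finitely many designs, depending only on $a,b,\varepsilon$, and choose $\eta$ after all of them. **In Secs. 4.2–4.5 we assume that the pools concerned are accurate and that $\eta$ is small enough.** Flows can then be computed from ideal laws, with an arbitrarily small error.

### 4.2 Amplification and Inversion

A *stage* is a pool with an input flow and a distinguished own stream, its *output*. A *path* is a sequence of stages, each feeding its output to the next. Its *response* $\psi(v)$ is the output flow when the input flow is the constant $v$ and every pool has law (2).

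Applying Lemma 1(1) stage by stage gives the *tracking property*. For all $H,\xi>0$ there are $\delta,T>0$ such that, for every $v\in[0,H]$, an input within $\delta$ of $v$ on $[t-T,t]$ gives an output within $\xi$ of $\psi(v)$ at time $t$. The earlier history does not matter.

We call a worker of capacity $\max(b,2a)$ *exclusive*. It holds either one big instance alone, or up to $m=\lfloor\max(b,2a)/a\rfloor\ge2$ small ones.

**Lemma 2.** *There are $g>a/b$ and $g'>0$ such that, for all $H,\xi>0$, each of the following functions is within $\xi$ of the response of some stage on $[0,H]$:*

- *(a) $(s/a)(v-\theta)^+$, for any rational $\theta$, with input size $s\in\{a,b\}$ and small output;*
- *(b) $c_0+gv$, with small input and big output;*
- *(c) $c_0-g'v$, with small input and small output.*

*The offset $c_0$ depends on the stage.*

*Proof.* (a) An extra own stream of size $s$ without destination adds a constant to the input. So, enlarging $H$, we may assume $\theta>0$ and $v\in[1,H]$. Take output rate $L$, capacity $k$ and weight $(aL+s\theta)/k$. The per-worker rates are $k\bar r_j$, with $\bar r_j$ independent of $k$ and $j$ ranging over the sizes that occur.

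Let $k\to\infty$. By Stirling's formula, under (2) the vector $z/k$ concentrates at the maximiser of the strictly concave function $\sum_j y_j(1+\ln(\bar r_j/y_j))$ subject to $\sum_j jy_j\le1$. The concentration is uniform in $v$. The maximiser is $y_j=\bar r_j\alpha^j$, where $\alpha\le1$ is as large as the constraint permits (this is Kelly's limit [12]). Since $\mathbb E z_j=r_j(1-\beta_j)$, size $j$ is accepted with limiting probability $\alpha^j$.

For $v\le\theta$ we have $\alpha=1$, and the response tends to 0. Otherwise $aL\alpha^a+sv\alpha^s=aL+s\theta$, so the response tends to

$$L(1-\alpha^a)=(s/a)(v\alpha^s-\theta).$$

This is at most $sH/a$, so $\alpha\to1$ uniformly as $L\to\infty$. Choose $L$ and then $k$ large.

(b) Here each small instance displaces almost one big instance. Fix a rational $1<\gamma<b/a$. Take capacity $kb$, weight $\omega$, and a big output stream of rate $\Lambda=\gamma k$ per worker. The response is $\omega(\Lambda-\mathbb E z_b)$, evaluated at small rate $r=v/\omega$.

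Put $S_k=\sum_{i\le k}\Lambda^i/i!$ and $E_k=S_k^{-1}\sum_{i\le k}i\Lambda^i/i!$. One small instance leaves room for exactly $k-1$ big ones. Thus

$$\mathbb E z_b=\frac{E_kS_k+rE_{k-1}S_{k-1}+O(r^2)}{S_k+rS_{k-1}+O(r^2)}=E_k-gr+O(r^2),\qquad g=\frac{S_{k-1}}{S_k}(E_k-E_{k-1}).$$

With $k$ slots, having $j$ free slots has relative weight $k(k-1)\cdots(k-j+1)/\Lambda^j$. This is at most $\gamma^{-j}$ and tends to $\gamma^{-j}$ as $k\to\infty$. The same holds with $k-1$ slots. By dominated convergence, $S_{k-1}/S_k\to1/\gamma$ and $E_k-E_{k-1}\to1$. Fix $k$ with $g>a/b$. The response is then $c_0+gv+O(1/\omega)$, and we take $\omega$ large.

(c) Use exclusive workers, with a big own stream of rate 1 per worker and no destination. At small rate $r$,

$$\beta_a=\frac{1+r^m/m!}{1+\sum_{j=0}^m r^j/j!}.$$

Its derivative at 0 is $-1/4$, so it is negative at some rational $r_1>0$. Take weight $\omega$ and a small output stream of rate $r_1$ per worker. The response is $\omega r_1\beta_a(r_1+v/\omega)=c_0-g'v+O(1/\omega)$, with $g'=-r_1\beta_a'(r_1)$. ∎

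**Lemma 3.** *For $s\in\{a,b\}$ and $0<h<1$, some path with input size $s$ and small output has $\psi(0)\ge11$ and $\psi\le0.1$ on $[h,1]$.*

*Proof.* Approximately affine responses compose, and their slopes multiply. Indeed, we can choose each stage to be accurate on the whole output range of its predecessor. Earlier errors are then multiplied only by the slopes, which are fixed in advance.

Use stage (a) with $\theta=0$, then (c), then $j$ repetitions of (b) followed by (a) with $\theta=0$. The slope is $\kappa=-(s/a)g'(gb/a)^j$. Choose $j$ with $\kappa h\le-13$, and make the response within $0.01$ of $c_0+\kappa v$ on $[0,1]$. Append stage (a), with tolerance $0.01$ and $\theta$ within $0.01$ of $c_0-12$. ∎

Tracking needs a nearly constant input. The next stage tolerates arbitrary variation and has an explicit settling time.

**Lemma 4 (Threshold stage).** *Let $H\ge2$, $0<\xi<1$, and let $0<\theta\le H$ be rational. For either size, there are a stage with input and output of that size and a time $T=O(\log(H/\xi))$ with the following property. If the input stays in $[v_-,v_+]\subseteq[0,H]$ on $[t-T,t]$, the output at time $t$ lies in $[(v_--\theta)^+-\xi,\ (v_+-\theta)^++\xi]$.*

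*Proof.* Take output rate $L=\lceil4H^2/\xi\rceil$, workers with room for $k=\lceil(4(L+\theta)/\xi)^2\rceil$ instances, and weight $(L+\theta)/k$.

Consider one worker in equilibrium at offered rate $r$, with $z$ instances. Let $U=r-\mathbb Ez$ be its rejected rate and $I=k-\mathbb Ez$. From (2), $\mathbb E[z(z-1)]=r\,\mathbb Ez-kU$, so $\operatorname{Var}z=\mathbb Ez-UI$. Hence $UI\le k$. As $U-I=r-k$,

$$0\le U-(r-k)^+=\min(U,I)\le\sqrt k.$$

At constant input $v$, the total rejected flow is therefore within $\xi/4$ of $(v-\theta)^+$. The output is a fraction $L/(L+v)$ of it, and so is also within $\xi/4$ of $(v-\theta)^+$.

The worker is a birth–death chain. Its ideal law lies stochastically between those obtained with constant inputs $v_-$ and $v_+$. By the coupling of Theorem 1, after time $T$ these are within $ke^{-T}$ of equilibrium. Take $T=\ln(4Lk/\xi)$. ∎

### 4.3 Gates and Latches

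A *wire* is a pool of weight 1 and capacity $a$, with a small input flow $u(t)$. Its small own streams have total rate 1. Other components read the wire through these streams, and the unused rate has no destination. The ideal probability $p$ that a worker is busy satisfies

$$p'=(1+u)(1-p)-p.\tag{3}$$

In particular, $p\ge0.49$ from time 2 on.

Fix $h=10^{-5}$ and the two paths of Lemma 3. A *detector* is a threshold stage, followed by the path with matching input size, followed by a wire. The *nominal level* of this wire is $\ell=(1+\psi(0))/(2+\psi(0))\ge12/13$. By tracking and (3), there is $\delta_1>0$ such that:

**(D1)** If the output of the threshold stage stays within $\delta_1$ of a value in $[h,1]$ for a suitable constant time, then $p<0.55$.

Put $\delta=\min(\delta_1,0.01)$. For the same reason, we can fix the tolerance $\xi\le\delta_1/4$ of these threshold stages so that:

**(D2)** If that output stays at most $\xi$ for a suitable constant time, then $|p-\ell|<\delta$.

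These constants do not depend on $H$ or $\theta$. A wire is *low* if $p\le0.55$ and *high* if $|p-\ell|\le\delta$.

A *gate* is a detector with $\theta=1.65/8$ that reads two wires, each through a stream of rate $1/8$.

**Lemma 5.** *There is a constant $T$ with the following property. If one input of a gate is low on $[t-T,t]$, its output is high at time $t$, whatever the other input does. If both inputs are high on $[t-T,t]$, the output is low at time $t$. In both cases the defining inequality is strict.*

*Proof.* In the first case the input flow is at most $(1.55+\eta)/8<\theta$, so Lemma 4 and (D2) apply. In the second, let $\ell_1,\ell_2$ be the nominal levels of the inputs. The output of the threshold stage is within $(\delta+\eta)/4+\xi\le\delta_1$ of $(\ell_1+\ell_2-1.65)/8\in[h,1]$, so (D1) applies. ∎

Thus a gate computes NAND in Kleene's three-valued logic, where one false conjunct makes a conjunction false even if the other is unknown. Every fixed Boolean formula can be evaluated in this logic with constant delay. A wire of scale $\sigma$ can feed gate inputs whose scales sum to $8\sigma$. So a chain of $O(j)$ negations copies a signal from scale $\sigma$ to scale $2^j\sigma$, with delay $O(j)$.

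A *latch* has inputs *set* and *clear*, and wires

$$q=\mathrm{NAND}(\neg\mathit{set},\bar q),\qquad \bar q=\mathrm{NAND}(\neg\mathit{clear},q).$$

If *set* is high and *clear* is low for a suitable constant time, then $q$ has been high and $\bar q$ low for time $T$. We say that the latch *holds* 1.

It continues to hold 1 while *clear* is low, whatever *set* does. Indeed, at the end of any interval on which it holds 1, Lemma 5 gives strict inequalities for $q$ and $\bar q$, and continuity of ideal laws extends the interval. Holding 0 is symmetric.

### 4.4 Slow Variables

An exclusive worker under heavy traffic rarely switches between big and small instances. We use this to obtain a slow time scale.

Let $\rho$ be a large power of two. A *slow pool* consists of exclusive workers and has weight 1. Its big own streams have total rate $\Lambda=(0.7\rho)^m/m!$. Its input is a small stream of rate $\rho$ from a wire of $\rho$ times its scale, called its *drive*. Let $x(t)$ be the ideal probability that a worker hosts a small instance.

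**Lemma 6.** *After a constant warm-up time the following hold, with implicit constants depending only on $m$.*

1. *$|x'|=O(1/\rho)$.*
2. *The total flow of the own streams is $\Lambda-1+x+O(1/\rho)$.*
3. *There is $T_\rho$ such that, if the drive is high on $[t_0,t]$, then $x(t)\ge\min(x(t_0),0.55)-O(1/\rho)$, and $x(t)\ge0.55$ when $t-t_0\ge T_\rho$. The symmetric upper bounds, with $0.45$, hold for a low drive.*

*Proof.* A worker is a birth–death chain on $\mathrm{big}<0<1<\dots<m$, and $x=\pi_1+\dots+\pi_m$. Its small rate $r(t)$ lies in $[0.48\rho,\rho]$. From

$$\pi_0'=\pi_{\rm big}+\pi_1-(\Lambda+r)\pi_0\tag{4}$$

we get $\pi_0\le2/\Lambda$ after one time unit. Since $m\ge2$, this gives $r\pi_0=O(1/\rho)$.

Put $d=\sum_{j=1}^{m-1}(m-j)\pi_j$. Then $d'\le(m-1)r\pi_0+m-rd/m$, so $d=O(1/\rho)$ after another time unit. Thus all but $O(1/\rho)$ of the mass is on the states big and $m$. Item 1 follows from $x'=r\pi_0-\pi_1$.

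For $y=\Lambda\pi_0-(1-x)$, equation (4) now gives $y'=-\Lambda y+O(\Lambda/\rho)$. So $y=O(1/\rho)$ after one more time unit. The own flow is $\Lambda(1-\pi_0)$, which proves item 2.

For item 3, a high drive gives $r\ge0.89\rho$. The chain then dominates the chain with constant rate $0.89\rho$ and the same law at time $t_0$. Let $x_*$ be the stationary value of $x$ for that chain. By (2), as $\rho\to\infty$,

$$x_*\to\frac{0.89^m}{0.89^m+0.7^m}>0.55.$$

Convergence to equilibrium gives $T_\rho$.

The total variation distance of the constant-rate chain from equilibrium never increases. At time $t_0$ it is $|x(t_0)-x_*|+O(1/\rho)$, because both laws are concentrated on the same two states. So $x(t)\ge x(t_0)-O(1/\rho)$ if $x(t_0)\le x_*$. If $x(t_0)>x_*>x(t)$, apply this bound from the last time at which $x=x_*$.

A low drive gives $r\le0.56\rho$. The argument is symmetric, since $0.56^m/(0.56^m+0.7^m)<0.45$. ∎

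We call $X=1000(x-0.45)$ a *variable*. For $j\in\{10,20,\dots,90\}$, the *test* $[X>j]$ is true when $X\ge j+1$, false when $X\le j-1$, and unknown otherwise. Its negation is written $[X<j]$.

**Lemma 7.** *Fix finitely many variables. Give each a* rule*, which is a formula in tests and external wires, evaluated in Kleene's logic. For every constant $T_c$ there are a design and a constant $T_v\ge T_c$ such that the following hold after a constant warm-up time.*

- **(V1)** *Each variable is continuous and changes by less than 1 in any period of length $T_c$.*
- **(V2)** *If the rule of $X$ is true on $[t_0,t]$, then $X(t)\ge\min(X(t_0),100)-1$, and $X(t)\ge100$ when $t-t_0\ge T_v$. If it is false on $[t_0,t]$, then $X(t)\le\max(X(t_0),0)+1$, and $X(t)\le0$ when $t-t_0\ge T_v$.*
- **(V3)** *Each of finitely many further formulas, fixed in advance, has a wire that is high when the formula is true and low when it is false.*

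*An external wire counts as true (false) if it has been accurate and high (low) for the last $T_v$ time units. Otherwise it counts as unknown and may behave arbitrarily.*

*Proof.* Split the own traffic of each slow pool into ten equal streams. For each $j$, send one of them to a detector with $H=\Lambda$ and $\theta=(\Lambda-1+x_j)/10$, where $x_j=0.45+j/1000$. Evaluate the formulas on the wires of these detectors. Copy the value of each rule up by a factor $\rho$ in scale, to obtain the drive of its variable.

By Lemmas 4 and 5, the total delay is $O(\log\rho)$. By Lemma 6(1), a variable moves by only $O((\log\rho)/\rho)$ during this delay.

Take $\rho$ large and use Lemma 6(2). If $X(t)\le j-1$, the detector's input is below $\theta$ throughout the delay, so its wire is high by (D2). If $X(t)\ge j+1$, its threshold stage outputs a flow within $\delta_1$ of $(x(t)-x_j)/10\in[h,1]$, so its wire is low by (D1).

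Hence every formula with a definite value at time $t$ has that value on its wire at time $t$. This proves (V3). Lemma 6 then gives (V1) and (V2). ∎

### 4.5 A Machine with a Safe Reset

Fix a deterministic linear-space Turing machine that decides a PSPACE-complete language. For a given input, encode its configurations cell by cell in $n$ bits. We obtain an initial string $\mathit{init}$ and a successor map $\mathit{next}$. Each bit of $\mathit{next}$ depends on $O(1)$ bits, and each bit affects $O(1)$ bits.

The run reaches a fixed point within $2^n$ steps. We arrange for two bits $\mathit{acc}$ and $\mathit{rej}$. The one giving the right answer is 1 at the fixed point. The other, the *wrong bit*, is 0 throughout the run.

The *controller* has two external wires, *kill* and *hold*, and four variables. Variable $V$ says whether the machine can be trusted, $R$ resets it, and $Y,Z$ form its clock.

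| Variable | Rule |
|---|---|
| $V$ | $\neg\mathit{kill}\wedge\big([V>50]\vee(\neg\mathit{hold}\wedge[R>80]\wedge[Y<20]\wedge[Z<20])\big)$ |
| $R$ | $[V<20]\vee([R>50]\wedge[V<80])$ |
| $Y$ | $[R<60]\wedge\big(([Z<20]\wedge[R<20])\vee([Y>50]\wedge[Z<80])\big)$ |
| $Z$ | $[R<60]\wedge\big([Y>80]\vee([Z>50]\wedge[Y>20])\big)$ |

The controller emits four signals:

$$\begin{aligned}\mathit{reset}&=[R>60],&\mathit{step}&=[Y>50]\wedge[Z>40]\wedge[Z<60],\\ \mathit{trust}&=[V>80],&\mathit{copy}&=[Y<50]\wedge[Z>40]\wedge[Z<60].\end{aligned}$$

There are two registers $A,B$ of $n$ latches each, and an answer latch $\mathit{Ans}$.

| Latch | set | clear |
|---|---|---|
| $B_i$ | $\mathit{step}\wedge\mathit{next}_i(A)$ | $\mathit{step}\wedge\neg\mathit{next}_i(A)$ |
| $A_i$ | $(\mathit{copy}\wedge B_i)\vee(\mathit{reset}\wedge\mathit{init}_i)$ | $(\mathit{copy}\wedge\neg B_i)\vee(\mathit{reset}\wedge\neg\mathit{init}_i)$ |
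| $\mathit{Ans}$ | $\mathit{trust}\wedge A_{\mathit{acc}}$ | $\mathit{trust}\wedge A_{\mathit{rej}}$ |

The constants $\mathit{init}_i$ are simplified away. These circuits have constant depth and, apart from the four signals, bounded fan-out. Let $T_c$ exceed the time needed to evaluate them and write a latch, and apply Lemma 7.

We repeatedly use a consequence of (V2) and continuity. If $X$ starts at a value at most $x_0\in[0,40]$, and its rule is false whenever $X\le49$, then $X$ stays at most $x_0+1$. The symmetric statement also holds.

**Lemma 8.** *Suppose that $R\ge79$ and $Y,Z\le21$ at time $t_0$, and that $V\ge30$ on $[t_0,t_1]$. On this interval $A$ passes through an initial part of the run, advancing once per clock cycle, and its wrong bit stays low.*

*Proof.* By (V1), during the $T_c$ time units before $t_0$, *reset* is true and *step* and *copy* are false. So $A$ holds $\mathit{init}$ at time $t_0$.

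While $R\ge21$, the rule of $Y$ is false whenever $Y\le49$, so $Y\le22$. It follows in the same way that $Z\le22$. Thus *step* and *copy* are false, and $A$ keeps $\mathit{init}$ whatever *reset* does.

Since $V\ge30$, the rule of $R$ is false whenever $R\le49$. Once $R$ reaches 21, it therefore stays at most 22. From then on *reset* is false and $[R<60]$ is true. The clock cycles through four phases, beginning with $Y\le31$ and $Z\le30$.

| Phase | Ends when | During the phase |
|---|---|---|
| 1 | $Y=70$ | the rule of $Z$ is false, and $Z\le31$ |
| 2 | $Z=70$ | the rule of $Y$ is true, and $Y\ge69$ |
| 3 | $Y=30$ | the rule of $Z$ is true, and $Z\ge69$ |
| 4 | $Z=30$ | the rule of $Y$ is false, and $Y\le31$ |

Each entry in the last column follows from the rules, (V2) and the end of the preceding phase.

Consequently *step* is false outside phase 2, and *copy* is false outside phase 4. By (V1), every completed phase lasts longer than $T_c$. In a completed phase 2 or 4, $Z$ passes through 50, so the corresponding signal is true for time at least $T_c$.

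Hence phase 2 writes $\mathit{next}(A)$ to $B$ while $A$ is stable, and phase 4 writes $B$ to $A$ while $B$ is stable. Unknown values of the writing signal are harmless, because the opposite input of each latch stays low. In particular, the *set* input of the wrong bit of $A$ is always low. ∎

**Lemma 9.** *Let $t_0+3T_v\le t_1\le t_2$ and $t_3=t_2+20T_v2^n$. Suppose that* kill *is true on $[t_0,t_0+3T_v]$ and false on $[t_1,t_3]$. Suppose that* hold *is true on $[t_0,t_1]$ and false on $[t_2,t_3]$. Then $\mathit{Ans}$ holds the right answer from time $t_3$ on, whatever* kill *and* hold *do afterwards.*

*Proof.* Three applications of (V2) give $V\le0$, then $R\ge100$, then $Y,Z\le0$, all by time $t_0+3T_v$.

*The wrong answer is never written.* Let $t\ge t_0+3T_v$. If $V(t)\le75$, then *trust* has been false for time $T_c$, so both inputs of $\mathit{Ans}$ are low.

Otherwise, let $t'$ be the last time before $t$ with $V=35$, and $t''$ the first time after $t'$ with $V=40$. By (V2), the rule of $V$ is not false at some moment of $[t',t'']$. At that moment $[V>50]$ is false, so $R>79$ and $Y,Z<21$. Lemma 8 applies from that moment until $t$, a period longer than $T_c$. So the input of $\mathit{Ans}$ that would write the wrong answer is low at time $t$.

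*The right answer is written.* Until $t_1$, *hold* keeps $V\le1$. Until $V$ first reaches 70, the rule of $R$ stays true, so $R\ge99$ and $Y,Z\le1$. In such a state the rule of $V$ is true from $t_2$ on. Thus $V$ first reaches 70 at some time $t_*\in[t_1,t_2+T_v]$.

On $[t_*,t_3]$ the rule of $V$ stays true, and Lemma 8 applies. By time $t_*+2T_v$ we have $V\ge100$ and $R\le0$. From then on, each phase ends within $2T_v$. Indeed, the variable named in the last column of the table reaches 0 or 100 within $T_v$. The rule of the other clock variable then drives it to the end of the phase.

So $A$ holds the final configuration by time $t_2+3T_v+8T_v(2^n+1)\le t_3-T_c$. Since *trust* is true, the right answer is written by $t_3$. By the first part, it is kept. ∎

### 4.6 The Reduction

*Proof of Theorem 2.* We may assume that $n$ is large, by adding blank cells. All scales are powers of two times a common denominator of the weights.

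**Construction.** Build the latches and their circuits at scale $N=\Theta(n^3)$. Build the controller at scale $\Theta(nN)$, large enough for its signals to feed all latches.

Add two *sources* at scale $n_0=\Theta(n)$, with a large implicit constant. A source is a wire whose input is replaced by an own stream of rate 11 without destination. Its nominal level is $12/13$, and it is high after constant time. Connect the sources to *kill* and *hold* by chains of $O(\log n)$ negations of nondecreasing scale, an odd number in each chain. The sources and chains form the *trigger*.

Finally, let a threshold stage with $\theta=0.7/8$ read the wire $q$ of $\mathit{Ans}$ at rate $1/8$. Its tolerance is $\varepsilon^2/5000$. Its output feeds a pool $F$ of capacity $a$ and weight $\varepsilon/500$. This pool also has an own stream of rate $\varepsilon/20$ per worker, without destination. Both pools have scale $N$, and the target $w$ is any worker of $F$.

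If $\mathit{Ans}$ holds 1, the workers of $F$ are offered a rate of at least $10/\varepsilon$. If it holds 0, the rate is at most $3\varepsilon/20$. So, after constant time and under accuracy, the busy fraction of $F$ is within $\varepsilon/4$ of the bit held by $\mathit{Ans}$.

All designs are now fixed. Choose $\eta$, and take $T_0$ from Lemma 1(2). There are $O(n)$ pools, each with $O(n^4)$ workers. Capacities and per-worker rates are bounded by constants, and every rate has a polynomially bounded numerator and denominator. So the instance is computable in polynomial time and satisfies conditions 1–4.

**Resets.** Let $\tau=\Theta(\log n)$ exceed $1+T_0+3T_v$ plus the delay of the trigger. After the warm-up, divide time into *trials* of length $L_n=4\tau+20T_v2^n$. Measuring time from the start of a trial, let $E$ be the following event:

- no function listing a worker of the *kill* source is invoked during $[0,2\tau]$;
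- no function listing a worker of the *hold* source is invoked during $[0,3\tau]$;
- all instances on both sources terminate by time 1.

Given any past, $\Pr(E)\ge e^{-O(n_0\tau)}$.

The trial *succeeds* if $E$ occurs and the trigger is accurate until the end of the trial. For the chains we require accuracy from time $1+T_0$. For each source we require it from $T_0$ after its silent period.

Conditioning on $E$ leaves all other invocations and terminations unchanged in law. An empty source sends no flow, whether or not its functions are invoked. Hence (1), and with it Lemma 1(2), remains valid for the chains from time 1, and for each source after its silent period.

Given $E$, the trial therefore fails with probability at most $O(L_n\log n)e^{-\Omega(n_0)}$. This is at most 1/2 when $n_0$ is a large enough multiple of $n$. So each trial succeeds with conditional probability at least $q_n=e^{-O(n\log n)}$.

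An empty source acts on the next gate as a low wire. In a successful trial, *kill* is therefore true on $[\tau,2\tau]$ and false on $[3\tau,L_n]$. Likewise, *hold* is true on $[\tau,3\tau]$ and false on $[4\tau,L_n]$. These are the hypotheses of Lemma 9.

**The stationary law.** Start the platform from $\Pi$ and run $\lceil n/q_n\rceil$ trials, followed by constant additional time. The total time is $e^{O(n\log n)}$. No trial succeeds with probability at most $e^{-n}$.

Every pool outside the trigger has $\Omega(n^3)$ workers. By Lemma 1(2), the probability that any of them is inaccurate between time $T_0$ and the end is at most $e^{O(n\log n)-\Omega(n^3)}$. For large $n$, the two failure probabilities sum to at most $\varepsilon/2$.

If neither failure occurs, Lemma 9 shows that the final busy fraction of $F$ is within $\varepsilon/4$ of the machine's answer bit. The final configuration has law $\Pi$. By symmetry among the workers of $F$, the expected busy fraction is $\mathrm{Load}(w)$. So $\mathrm{Load}(w)\ge1-\varepsilon$ if the machine accepts, and $\mathrm{Load}(w)\le\varepsilon$ otherwise. Proposition 1 gives completeness. ∎

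**Corollary 1.** *Under the restrictions of Theorem 2, it is PSPACE-hard to distinguish whether the long-run fraction of failed invocations of a given function is at most $\varepsilon$ or at least $1-\varepsilon$.*

*Proof.* The own stream of $F$ contains a function that lists only $w$. It fails exactly when $w$ is busy, and Poisson arrivals see time averages. ∎

## 5 Load with Polarised aAPP Affinities

Either kind of affinity constraint can take the place of the second size.

**Theorem 3.** *Fix a rational $0<\varepsilon<1/2$. In both positively and negatively polarised aAPP, distinguishing $\mathrm{Load}(w)\le\varepsilon$ from $\mathrm{Load}(w)\ge1-\varepsilon$ is PSPACE-hard. This holds even if all functions have the same size, each lists at most two distinct workers, and conditions 3 and 4 of Theorem 2 hold.*

*Proof.* By rescaling capacities, assume the size is 1. Lemma 2(a) with $s=a$, Lemma 4 and wires use one size only. It therefore suffices to obtain Lemmas 3 and 6.

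Each pool now divides the streams that reach it into at most two classes, and a worker's state counts its instances of each class. Every function has its own tag. Its policy has blocks for its first worker, followed by blocks for its second.

One block with anti-affinity to all tags of a class requires the absence of that class. One block per tag, each with affinity to that tag, requires its presence. Both encodings have polynomial size. Equation (1) and Lemma 1 carry over, with classes in place of sizes and the worker's stationary law in place of (2).

*Amplification.* Take weight $\omega$, capacity $k$, an unconstrained input, and an output stream of rate $\Lambda$ per worker. In the negative fragment, admit the output stream only when no input instance is present. In the positive fragment, admit it only when one is present.

Put $r=v/\omega$. The total count is dominated by a Poisson variable of mean $\Lambda+r$, so $\Pr(\text{full})\to0$ as $k\to\infty$. The input count is dominated by a Poisson variable of mean $r$, and has mean $r(1-\Pr(\text{full}))$. So it converges to that Poisson law, uniformly for bounded $v$.

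The responses thus tend to $\omega\Lambda(1-e^{-v/\omega})$ and $\omega\Lambda e^{-v/\omega}$. For large $\omega$, they approximate affine functions of slopes $\Lambda$ and $-\Lambda$, where $\Lambda$ is arbitrary.

*Negative fragment.* On a worker of capacity 2, make a class "big" anti-affine to both classes, and a class "small" anti-affine to "big". This is exactly an exclusive worker with $m=2$. So Lemmas 2(c) and 6 hold unchanged. Composing stage (c), the amplifier and stage (a) gives Lemma 3.

*Positive fragment.* The amplifier already inverts, so appending stage (a) gives Lemma 3.

For the slow pool, take capacity 2 and weight 1. Its own streams have total rate $\rho$ and require some instance to be present. Its input is an unconstrained stream of rate $2/(0.7\rho)$ from the drive. The number of instances is a birth–death chain on $\{0,1,2\}$, with birth rates $r=O(1/\rho)$ and $\rho+r$. With $x=\pi_1+\pi_2$,

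$$x'=r\pi_0-\pi_1,\qquad \pi_1'=r\pi_0+2\pi_2-(1+\rho+r)\pi_1.$$

After a constant warm-up, these equations give in turn $\pi_1=O(1/\rho)$, $|x'|=O(1/\rho)$ and $\rho\pi_1=2x+O(1/\rho)$. So the own flow is $\rho-2x+O(1/\rho)$.

If the busy fraction of the drive is a constant $p$, the stationary value of $x$ tends to $p/(p+0.7)$. This is above $0.55$ for $p=0.89$ and below $0.45$ for $p=0.56$. The proof of Lemma 6(3) therefore applies.

In Lemma 7, use $H=\rho$ and thresholds $(\rho-2x_j)/10$, and negate each detector, since the flow now decreases with $x$. The rest of Sec. 4 is unchanged. ∎

## 6 Related Work and Discussion

The language and its fragments come from [5]. Giallorenzo, Mauro and Zavattaro [9] study the corresponding reachability question for Kubernetes. They show that it is polynomial without affinity and PSPACE-complete with affinity and one capacity. Neither work analyses probabilities.

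The closest hardness result known to us is due to Louth, Mitzenmacher and Kelly [13]. They prove that blocking probabilities of loss networks are #P-complete to compute, and hard to approximate unless RP = NP. In those networks a call can occupy several links at once. Here each instance occupies one worker, and hardness rises to PSPACE with an additive gap close to 1. Hardness is also known for the optimal control of queueing networks [15] and for stationary laws of constrained random walks with infinitely many states [8]. Wong and Chan [18] survey approximation methods for overflow systems. Unless P = PSPACE, Corollary 1 rules out a nontrivial worst-case additive guarantee for deterministic polynomial-time methods when there are two job sizes.

Several ingredients have precedents. The coupling behind Theorem 1 is a standard monotonicity argument, and related comparisons appear in [11]. Lemma 1 is a mean-field estimate of the usual kind [4]. The variance identity in Lemma 4 is classical for the Erlang model. Non-monotone blocking with several sizes was studied by Ross and Yao [16]. Multiple stable states are known in networks with alternative routing [10] and with heterogeneous sizes [1].

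On the circuit side, representing a bit by many unreliable components goes back to von Neumann [17]. Our rules resemble Muller's C-elements [14]. The use of Kleene's logic to contain undefined signals follows work on metastability-containing circuits [7].

The bound of two workers in Theorem 2 cannot be lowered. With one worker per function, the workers are independent and (2) gives the load. Our hardness results concern the worst case, and the constants are very large. They also concern equilibrium, which the hard instances may take exponential time to approach. Over a polynomial time horizon, with polynomial total rate, simulation remains efficient for every script.

## 7 Conclusion and Future Work

The table compares reachability with the load problem under Poisson invocations and identically distributed exponential running times. In every PSPACE-complete load entry, approximation within any constant additive error below 1/2 is also PSPACE-hard.

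| | APP | neg. polarised aAPP | pos. polarised aAPP | aAPP |
|---|---|---|---|---|
| Reachability, as shown in [5] | linear | linear | NP-hard | PSPACE-complete |
| Load, one size | approximable by simulation | PSPACE-complete | PSPACE-complete | PSPACE-complete |
| Load, two or more sizes | PSPACE-complete | PSPACE-complete | PSPACE-complete | PSPACE-complete |

Removing affinity makes reachability easy. Among these fragments, making load prediction easy also requires removing anti-affinity and giving all functions the same size.

Two cases remain open. One is APP with a single size but different mean running times, where the coupling of Theorem 1 fails. The other is Theorem 2 with all workers of the same capacity.
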